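# A Short Proof of Weak Convergence for Two Projective Methods for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kesornprom, Pholasa and Cholamjiak proposed two linesearch methods for the consistent split feasibility problem in real Hilbert spaces. We give a short, self-contained proof of their weak convergence theorems, for the original parameter ranges and in particular for every linesearch constant $\mu\in(0,\frac12)$. For the relaxed method we assume, as they do, that the sets are level sets of lower semicontinuous convex functions that are bounded on bounded sets. One three-point inequality, evaluated at two points, controls both halves of an iteration. The only property of projections that we use is their variational characterization.

2020 *Mathematics Subject Classification.* 47J25; 65K10; 90C25

*Keywords.* split feasibility problem, projection and contraction method, linesearch, weak convergence

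## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a bounded linear operator with adjoint $A^*$, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of

$$S=\{z\in C: Az\in Q\}. \tag{1}$$

We assume throughout that $S\neq\emptyset$. Writing $P_K$ for the metric projection onto $K$, we put

$$r(x)=(I-P_Q)Ax,\qquad F(x)=A^*r(x). \tag{2}$$

Byrne's CQ algorithm [3] iterates $x_{k+1}=P_C(x_k-\alpha F(x_k))$ with a stepsize that depends on $\|A\|$. Yang [14] replaced $C$ and $Q$ by half-spaces containing them. Qu and Xiu [11] and Gibali et al. [6] used a linesearch to avoid computing $\|A\|$. Dong et al. [5] refined the step length of the projection and contraction method (see He [7]) for the SFP.

In 2021, Kesornprom et al. [8] studied an iteration consisting of a projection and a correction:

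$$y_k=P_C(x_k-\alpha_kF(x_k)),\qquad x_{k+1}=y_k-t_k\big[(x_k-y_k)-\alpha_k(F(x_k)-F(y_k))\big]. \tag{3}$$

The coefficients are specified in Section 3. Their Theorems 1 and 2 state that this method and its half-space relaxation converge weakly to a point of $S$.

The proof in [8] uses a different argument for each half of (3). The correction is estimated through the firm nonexpansiveness of $I-P_Q$. The projection is estimated through a distance inequality for $P_C$, firm nonexpansiveness again, and the gradient inequality for $\frac12\|r(\cdot)\|^2$. The results are then merged in the long chain [8, (58)]. That chain contains a repairable slip: $\gamma^2\delta_k^2$ becomes $\gamma^2\delta_k$, after which a term that can be positive for $\gamma>1$ is discarded.

The closest other analysis known to us is that of Bello Cruz and Nghia [2, Proposition 4.1(i)]. Using the convexity and differentiability of the objective, they obtain a Fejér estimate for the forward-backward step, with the same linesearch and the same constant $1-2\mu$. Their result is stated for feasible iterates, whereas $x_k$ in (3) may leave $C$. It does not cover the correction, which would still need an argument of its own.

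In this paper, we prove both theorems of [8], under their original hypotheses, with one estimate for the two halves. The vector $x_k-y_k$ and the bracket in (3) are the values at $u=x_k$ and $u=y_k$ of a single map $u\mapsto n_k+\alpha_kF(u)$, where $n_k$ is normal to $C$ at $y_k$. We bound this map once, for all $u$, and substitute the two points. No objective function or gradient inequality is needed, and no terms have to be cancelled between the two halves.

The ingredients have classical origins. Lemma 1(ii) is a quantitative form of cyclic monotonicity [12] along a triangle, and related three-point inequalities appear in [13, Lemma B.1]. The correction is a step of Polyak's type [10]. The passage to the limit follows Opial [9] and, in the relaxed case, the argument of [14, 8]. Our contribution is the shorter route to the key estimate.

## 2. Preliminaries and lemmas

If $K$ is a nonempty closed convex subset of a Hilbert space, then

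$$\langle u-P_Ku,\;P_Ku-w\rangle\ge0\qquad\text{for all } u \text{ and all } w\in K. \tag{4}$$

We also use the following textbook facts [1]. Bounded sequences have weakly convergent subsequences, bounded linear operators are weakly continuous, and closed convex sets are weakly closed. In particular, lower semicontinuous convex functions are weakly lower semicontinuous.

**Lemma 1.** *Let $u,v,z\in H_1$ with $Az\in Q$. Then*

(i) $\|F(u)-F(v)\|\le\|A\|^2\|u-v\|$;

(ii) $2\langle F(u),v-z\rangle\ge\|r(u)\|^2-2\langle F(u)-F(v),u-v\rangle$.

*Proof.* By (4), $\langle r(u),P_QAu-P_QAv\rangle\ge0$. Substituting $P_QA=A-r$ gives, for all $u,v\in H_1$,

$$\langle F(u),u-v\rangle\ge\langle r(u),r(u)-r(v)\rangle. \tag{5}$$

Adding (5) for the pairs $(u,v)$ and $(v,u)$ gives $\|r(u)-r(v)\|^2\le\langle r(u)-r(v),A(u-v)\rangle$. Hence $\|r(u)-r(v)\|\le\|A\|\|u-v\|$, and (i) follows.

Adding (5) for the pairs $(u,z)$ and $(v,u)$, and using $r(z)=0$, gives

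$$\langle F(u),u-z\rangle+\langle F(v),v-u\rangle\ge\|r(u)\|^2-\langle r(u),r(v)\rangle+\|r(v)\|^2\ge\tfrac12\|r(u)\|^2.$$

The left side equals $\langle F(u),v-z\rangle+\langle F(u)-F(v),u-v\rangle$, which proves (ii). □

**Lemma 2** (Opial [9])**.** *Let $\{x_k\}$ be a sequence in $H_1$ such that $\{\|x_k-z\|\}$ converges for each $z\in S$. If every weak subsequential limit of $\{x_k\}$ lies in $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak subsequential limits $u,v$ coincide. Since $u,v\in S$, the numbers

$$2\langle x_k,u-v\rangle=\|x_k-v\|^2-\|x_k-u\|^2+\|u\|^2-\|v\|^2$$

converge. Taking the limit along the two subsequences gives $\langle u,u-v\rangle=\langle v,u-v\rangle$, so $u=v$. □

## 3. The projection and contraction method

The following is Algorithm 5 of [8].

**Algorithm 1.** *Fix $\sigma>0$, $\rho\in(0,1)$, $\mu\in(0,\frac12)$, $\gamma\in(0,2)$ and $x_1\in H_1$. Given $x_k$, let $\alpha_k$ be the first of the numbers $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which the point*

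$$y_k=P_C(x_k-\alpha_kF(x_k)) \tag{6}$$

*satisfies*

$$\alpha_k\|F(x_k)-F(y_k)\|\le\mu\|x_k-y_k\|. \tag{7}$$

*Then put*

$$d_k=(x_k-y_k)-\alpha_k(F(x_k)-F(y_k)),\qquad \delta_k=\frac{\alpha_k\|r(y_k)\|^2}{\gamma\|d_k\|^2},\qquad x_{k+1}=y_k-\gamma\delta_kd_k. \tag{8}$$

**Remark 1.** If $d_k=0$, we set $\delta_k=0$. In that case (7) forces $x_k=y_k$, so the sequence is constant from then on, and $x_k\in S$ by Theorem 1 below. This agrees with [8, Remark 1].

**Lemma 3.** *The linesearch terminates, and $\alpha_k\ge\underline\alpha$ for a constant $\underline\alpha>0$ that depends only on $\sigma,\rho,\mu$ and $\|A\|$.*

*Proof.* Choose an integer $m\ge0$ with $\sigma\rho^m\|A\|^2\le\mu$. By Lemma 1(i), the trial value $\underline\alpha=\sigma\rho^m$ always satisfies (7). □

**Theorem 1.** *If $S\ne\emptyset$, then the sequence $\{x_k\}$ of Algorithm 1 converges weakly to a point of $S$.*

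*Proof.* Fix $z\in S$ and $k$. Write $x,y,\alpha,d$ for $x_k,y_k,\alpha_k,d_k$, and put $t=\gamma\delta_k\ge0$ and $n=x-\alpha F(x)-y$. By (4) and (6), $\langle n,y-z\rangle\ge0$. Hence Lemma 1(ii) gives, for every $u\in H_1$,

$$2\langle n+\alpha F(u),\,y-z\rangle\ge\alpha\|r(u)\|^2-2\alpha\langle F(u)-F(y),u-y\rangle. \tag{9}$$

*Take $u=y$.* Since $n+\alpha F(y)=d$, (9) and (8) give $2\langle d,y-z\rangle\ge\alpha\|r(y)\|^2\ge t\|d\|^2$. Therefore

$$\|x_{k+1}-z\|^2=\|y-z\|^2-t\big(2\langle d,y-z\rangle-t\|d\|^2\big)\le\|y-z\|^2.$$

*Take $u=x$.* Since $n+\alpha F(x)=x-y$, (9) and (7) give $2\langle x-y,y-z\rangle\ge\alpha\|r(x)\|^2-2\mu\|x-y\|^2$. Therefore

$$\|x-z\|^2-\|y-z\|^2=\|x-y\|^2+2\langle x-y,y-z\rangle\ge(1-2\mu)\|x-y\|^2+\alpha\|r(x)\|^2.$$

Together with Lemma 3, these two estimates yield

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-(1-2\mu)\|x_k-y_k\|^2-\underline\alpha\|r(x_k)\|^2. \tag{10}$$

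Thus $\{\|x_k-z\|\}$ converges, $\|x_k-y_k\|\to0$ and $\|r(x_k)\|\to0$.

Suppose that $x_{k_i}\rightharpoonup x^*$. Then the points $y_{k_i}\in C$ converge weakly to $x^*$, and the points $Ax_{k_i}-r(x_{k_i})\in Q$ converge weakly to $Ax^*$. Both sets are weakly closed, so $x^*\in S$. Lemma 2 finishes the proof. □

## 4. The relaxed projection and contraction method

As in [8, Section 4], suppose now that

$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{w\in H_2:q(w)\le0\}, \tag{11}$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex, lower semicontinuous and bounded on bounded sets. Such functions have a subgradient at every point [1]. Given $x_k$, choose $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(Ax_k)$, and put

$$\begin{aligned}
C_k&=\{x\in H_1:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\\
Q_k&=\{w\in H_2:q(Ax_k)+\langle\eta_k,w-Ax_k\rangle\le0\}.
\end{aligned} \tag{12}$$

These sets are closed and convex, and the subgradient inequality gives $C\subseteq C_k$ and $Q\subseteq Q_k$. The following is Algorithm 6 of [8].

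**Algorithm 2.** *Proceed as in Algorithm 1, but at step $k$ use $C_k$, $r_k=(I-P_{Q_k})A$ and $F_k=A^*r_k$ in place of $C$, $r$ and $F$.*

**Theorem 2.** *If $S\ne\emptyset$ and $c,q$ are as above, then the sequence $\{x_k\}$ of Algorithm 2 converges weakly to a point of $S$.*

*Proof.* Step $k$ is a step of Algorithm 1 for the pair $(C_k,Q_k)$, and every $z\in S$ solves the SFP for that pair. The proof of (10) involves only one step, and $\underline\alpha$ does not depend on the sets. So (10) holds with $r_k$ in place of $r$. Consequently $\{\|x_k-z\|\}$ converges for each $z\in S$, $\|x_k-y_k\|\to0$ and $\|r_k(x_k)\|\to0$.

Since $\{x_k\}$ is bounded and

$$\|\xi_k\|=\sup_{\|h\|\le1}\langle\xi_k,h\rangle\le\sup_{\|h\|\le1}\big(c(x_k+h)-c(x_k)\big),$$

the sequence $\{\xi_k\}$ is bounded. The same argument applies to $\{\eta_k\}$. From $y_k\in C_k$ and $Ax_k-r_k(x_k)\in Q_k$ we get

$$c(x_k)\le\langle\xi_k,x_k-y_k\rangle\to0,\qquad q(Ax_k)\le\langle\eta_k,r_k(x_k)\rangle\to0.$$

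If $x_{k_i}\rightharpoonup x^*$, weak lower semicontinuity now gives $c(x^*)\le0$ and $q(Ax^*)\le0$, that is, $x^*\in S$. Lemma 2 finishes the proof. □

## 5. Conclusions

Both convergence theorems of [8] follow from inequality (9), evaluated at $y_k$ and at $x_k$. The parameter $\gamma$ cancels from (8) and has no effect on the iterates. The proof uses the coefficient $t_k=\gamma\delta_k$ only through the conditions $t_k\ge0$ and $t_k\|d_k\|^2\le\alpha_k\|r(y_k)\|^2$, with $r_k$ in place of $r$ for the relaxed method. Theorems 1 and 2 therefore remain true, under the same hypotheses, for any coefficients satisfying these two conditions.
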